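# Universality at the onset of saturation for discrete log-gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete log-gases near an interior point where the equilibrium density touches its upper bound, that is, at the Douglas–Kazakov transition. The particles have minimal spacing $\theta$ and repel like $|x|^\beta$ up to a short-range correction. We assume that the potential is $C^2$ and confining (weak confinement is allowed if $\beta>1$) and that the contact has a polynomial profile of even degree. We prove that the holes then converge to a point process that depends only on the profile and on $\beta/\theta^2$, and that different values of $\beta/\theta^2$ give different limits. This parameter equals $4/\beta$ for discrete $\beta$-ensembles and $\beta$ for the Coulomb gas on $\mathbb Z$. For the discrete Cauchy ensemble we obtain the critical limit at $\theta=\pi$ and the equilibrium measure for $\theta>\pi$, which answers a question of Dimitrov and Zhang.

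## 1. Introduction and main results

The particles of a discrete log-gas keep a minimal distance from each other, so the equilibrium density obeys an upper bound. As the confinement is strengthened, the density reaches this bound at some point and a saturated interval opens. Douglas and Kazakov [DK] found this transition in two-dimensional Yang–Mills theory. It reappears in the large deviation principle of Dimitrov and Zhang [DZ]. Their discrete Cauchy ensemble has the Cauchy law as its equilibrium measure for $\theta\le\pi$, and they ask what happens for larger $\theta$. The goal of this paper is to find the microscopic behavior at the transition for general $\beta$.

Section 1.1 reviews the related problem for continuous gases. Section 1.2 describes the discrete models and our results.

### 1.1. Continuous setting

The continuous log-gas on an interval $\Delta$ at inverse temperature $\hat\beta$ has density proportional to
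$$\prod_{i<j}|x_i-x_j|^{\hat\beta}\prod_{i=1}^N e^{-\hat\beta NV_N(x_i)/2}.\tag{1.1}$$
Its local statistics at regular points are well understood for all $\hat\beta$; see [BEY] and the recent [Ri]. A different limit appears at an interior point where the density vanishes quadratically. For $\hat\beta=2$, Bleher and Its [BI] and Claeys and Kuijlaars [CK] showed that this limit is determinantal, with a kernel built from the Hastings–McLeod solution of Painlevé II. We call it the *Painlevé II process*. Duits and Holcomb [DH] study a related deterministic boundary value problem, motivated by general $\hat\beta$.

### 1.2. Discrete setting and main results

For $\theta>0$ let $\mathbb W_N^\theta$ be the set of $\ell=(\ell_1,\dots,\ell_N)$ with $\ell_i=\lambda_i+(N-i)\theta$, where $\lambda_1\ge\dots\ge\lambda_N$ are integers. On this set we consider
$$\mathbb P_N(\ell)=\frac1{Z_N}\prod_{i<j}Q(\ell_i-\ell_j)\prod_{i=1}^Ne^{-\beta NV_N(\ell_i/N)/2}.\tag{1.2}$$
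Here $\beta$ and $\theta$ are independent parameters. The two discretizations compared in [DZ] are special cases.

* The *discrete $\beta$-ensembles* of [BGG] have $\beta=2\theta$ and $Q(x)=Q_\theta(x):=\frac{\Gamma(x+1)\Gamma(x+\theta)}{\Gamma(x)\Gamma(x+1-\theta)}$.
* The *Coulomb gas on $\mathbb Z$* has $\theta=1$ and $Q(x)=x^\beta$.

Let $\mathsf F=\bigcup_i[\ell_i-\theta/2,\ell_i+\theta/2]$ be the filled set. Its complement $\mathsf H$ is tiled by unit intervals, which we call *holes*. Their centers are
$$y_a=a+\theta\,\#\{i:\lambda_i<a\}-\tfrac{1+\theta}2,\qquad a\in\mathbb Z.$$

Fix a real polynomial $p$ of degree $2k\ge2$ with positive leading coefficient, and constants $C_0\ge1$ and $\alpha\in(0,\frac1{2k+1})$. Our object of study is
$$X_N=\sum_{a\in\mathbb Z}\delta_{y_a/\Lambda},\qquad \Lambda=N^{2k/(2k+1)}.$$
We write $X(f)=\int f\,dX$ and $U^\mu(z)=-\int\log|z-y|\,\mu(dy)$, and we identify measures with their densities.

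**Assumption 1.** The data $\beta,\theta,Q$ may depend on $N$. There are $\beta_\infty,\theta_\infty>0$ with $|\beta-\beta_\infty|+|\theta-\theta_\infty|\le C_0N^{-\alpha}$. The function $\mathsf e(x)=\log(Q(x)/x^\beta)$ is $C^2$ on $[\theta,\infty)$, and $|\mathsf e^{(m)}(x)|\le C_0x^{-2-m}$ for $m=0,1,2$.

Stirling's series shows that $Q_\theta$ satisfies this condition, because the terms of order $1/x$ cancel.

**Assumption 2.** The potentials $V_N\ge0$ are $C^2$, with $V_N(0)\le C_0$ and $|V_N'|+|V_N''|\le C_0(1+V_N)$. For some fixed $\xi\ge0$,
$$xV_N'(x)\ge2+\xi-C_0/|x|\qquad\text{for }|x|\ge C_0.$$
If $\xi=0$, we also require $\beta_\infty>1$.

**Assumption 3.** There are a probability density $\phi_N$ with $\int\log(1+|x|)\phi_N<\infty$ and a constant $c_N$ with the following properties. Put $\zeta_N=U^{\phi_N}+V_N/2-c_N$ and $I_N=\{|x|\le N^{\alpha}\Lambda/N\}$.

(a) Outside $I_N$ we have $\phi_N\le\theta^{-1}$, with $\zeta_N\le0$ where $\phi_N>0$, and $\zeta_N\ge0$ where $\phi_N<\theta^{-1}$.

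(b) On $I_N$ we have $\zeta_N=0$, and
$$\big|\Lambda\big(1-\theta\phi_N(\Lambda t/N)\big)-p(t)\big|\le C_0N^{-\alpha}\qquad\text{for }|t|\le N^\alpha.\tag{1.3}$$

Thus $\phi_N$ satisfies the variational conditions of the constrained equilibrium problem [DS, DZ], with the constraint relaxed near the origin. This device comes from [CK]. It allows $p$ to take negative values, and so it covers both sides of the transition. For instance, if $V$ and $\theta$ are fixed, $\xi>0$, and the equilibrium density satisfies $1-\theta\phi(x)=cx^{2k}+O(|x|^{2k+1})$ with $c>0$, then Assumption 3 holds with $p(t)=ct^{2k}$ and small $\alpha$. We assume nothing about the number of bands or the behavior at their edges.

**Theorem 1.1.** *Suppose that Assumptions 1–3 hold, and put $\hat\beta=\beta_\infty/\theta_\infty^2$.*

1. *The process $X_N$ converges in distribution, in the vague topology, to a point process $\Pi_{\hat\beta,p}$ whose law depends only on $\hat\beta$ and $p$. For each $f\in C_c^1(\mathbb R)$,*
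$$\mathbb Ee^{iX_N(f)}=\mathbb Ee^{i\Pi_{\hat\beta,p}(f)}+O\big((\log N)^{-1/2}\big).$$
2. *The law of $\Pi_{\hat\beta,p}$ determines $\hat\beta$.*
3. *If $\hat\beta=2$ and $k=1$, then $\Pi_{\hat\beta,p}$ is an affine image of a Painlevé II process.*

Proposition 4.1 identifies $\Pi_{\hat\beta,p}$ with the limit of the continuous gas (1.1) at an interior zero of the density. So each hole behaves like a particle of charge $1/\theta$. Discrete $\beta$-ensembles have $\hat\beta=4/\beta$, while the Coulomb gas on $\mathbb Z$ has $\hat\beta=\beta$. At saturation, the two discretizations therefore lie in different universality classes unless $\beta=2$. We do not obtain correlation functions when $\hat\beta\ne2$.

The *discrete Cauchy ensemble* is the discrete $\beta$-ensemble with $V(x)=\log(1+x^2)$. As in [DZ], let $F_V^\theta$ be the minimum of $E_V(\mu)=\int(U^\mu+V)\,d\mu$ over probability measures with density at most $\theta^{-1}$. It is constant for $\theta\le\pi$.

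**Theorem 1.2.** *The discrete Cauchy ensemble has the following properties.*

1. *For $\theta>\pi$ the equilibrium density is*
$$\phi^\theta(x)=\frac1\theta\left(1-\frac{|x|\sqrt{(x^2-a^2)_+}}{1+x^2}\right),\qquad a=\sqrt{\theta^2/\pi^2-1}.$$
*Moreover, $F_V^\theta-F_V^\pi\sim\frac13(\theta/\pi-1)^3$ as $\theta\downarrow\pi$.*
2. *If $\theta=\pi(1-sN^{-2/3})$ with $s\in\mathbb R$ fixed, then the holes, divided by $N^{2/3}$, converge to $\Pi_{2/\pi,\,t^2+s}$.*

To our knowledge, this transition was previously understood at the microscopic level only in the determinantal case $\theta=1$, $\beta=2$, where Liechty [Li] and Liechty and Wang [LW] treat Gaussian weights by Riemann–Hilbert analysis. For general $\theta$, the fluctuation and rigidity results of [BGG, GH, BoGG] rest on Nekrasov equations. They need the special form of $Q_\theta$ and an off-criticality hypothesis, which fails here.

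The proof has three parts, and each adapts earlier ideas.

First, we prove rigidity by showing that a typical configuration almost satisfies the variational conditions, and then applying the maximum principle. This strategy is classical for Fekete points [AB] and has positive-temperature versions in [Am, Th]. In $\mathbb W_N^\theta$ a particle cannot be relocated without displacing all the particles that it passes. We cancel the cost of that displacement with a second move.

Second, we show that sparse holes form a continuous log-gas at inverse temperature $\hat\beta$, up to a small error in total variation. For $Q_\theta$ this reflects the duality $\theta\leftrightarrow1/\theta$ of Jack polynomials, and fractional charges of this kind are familiar in physics [Hu, Ha]. Our argument uses no exact duality.

Third, we show that such a gas forgets its boundary conditions. We condition on exterior particles as in [BEY] and change variables as in [Jo, BLS]. We then use monotone coupling against a barrier, in the spirit of [Ag]. One phase remains, and we remove it with Pfister's form of the Mermin–Wagner argument [Pf]. Averaging over a random shift plays a similar role in [BEYY].

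### 1.3. Outline

Section 2 proves rigidity. Section 3.1 deduces parts (1) and (2) of Theorem 1.1 from two lemmas, which are proved in Sections 3.2 and 3.3. Section 4 proves part (3) and treats the Gaussian and Cauchy ensembles.

## 2. Preliminary results

Throughout, $N$ is large, and $C,c>0$ are constants that do not depend on $N$ and may change from line to line. Write $\mathbb P_N\propto e^{-\beta\mathcal H}$, where
$$\mathcal H(\ell)=\sum_{i<j}g(\ell_i-\ell_j)+\sum_iv(\ell_i),\qquad g(x)=-\beta^{-1}\log Q(|x|),\qquad v(x)=\tfrac N2V_N(x/N).$$
For $|x|\ge\theta$ we have $g(x)=-\log|x|+O(x^{-2})$, $|g'(x)|\le C/|x|$ and $|g''(x)|\le C/x^2$. By Gronwall's inequality, $1+V_N$ varies by at most a constant factor on unit intervals. The growth condition gives $Z_N<\infty$, as in [DZ, Lemma 2.2].

### 2.1. Confinement

**Lemma 2.1.** *Under Assumptions 1 and 2 there is $C_1\ge8$ such that, with $M=N^{C_1}$, we have $\mathbb P_N(\max_i|\ell_i|>M)\le N^{-3}$.*

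*Proof.* We treat configurations with $x:=\ell_1=\max_i|\ell_i|>M$. The other case is symmetric.

Let $\mathsf p(u)=\prod_{j\ge2}(1-u\ell_j)$. By Markov's inequality for polynomials, $[0,N^{-5}]$ contains an interval of length $N^{-7}/4$ on which $|\mathsf p|$ is at least half of its maximum over $[0,N^{-5}]$. Take reciprocals of the right half of this interval. We obtain an interval $J\subset[N^5,8N^7]$ of length at least $N^3/8$ that contains no particle, and on which $|\mathsf p(1/y)|\ge\frac12|\mathsf p(1/x)|$.

Delete $x$, shift the remaining particles to the right of $J$ by $\theta-\lceil\theta\rceil\le0$, and insert a particle at an allowed site $y$ nearest to the midpoint of $J$. This gives $\ell'\in\mathbb W_N^\theta$. The shift does not increase the potential energy, and it changes the interaction by $O(1)$.

Assumption 2 gives $v(x)-v(y)\ge(1+\xi/2)N\log(x/y)-1$. Since $\prod_{j\ge2}|z-\ell_j|=z^{N-1}|\mathsf p(1/z)|$, it follows that
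$$\mathcal H(\ell)-\mathcal H(\ell')\ge(1+\xi N/2)\log(x/y)-C.$$
Hence $\mathbb P_N(\ell)\le C(8N^7/x)^b\,\mathbb P_N(\ell')$ for a fixed $b>1$. We can recover $\ell$ from $\ell'$, $x$ and the index of $y$. The total probability is therefore at most $CN^{1+7b}M^{1-b}$, which suffices for large $C_1$. ∎

### 2.2. Rigidity

**Lemma 2.2.** *Let $\sigma,\nu$ be measures of mass $N$ on $\mathbb R$, with densities at most $N^A$ and finite logarithmic moments. Let $u=U^{\sigma-\nu}$. Suppose that, for some $c_*\in\mathbb R$, we have $u\le c_*+A\log N$ a.e. on $\{\sigma>\nu\}$ and $u\ge c_*-A\log N$ a.e. on $\{\sigma<\nu\}$. Then, with $C=C(A)$,*
$$|(\sigma-\nu)(I)|\le C\log N\,\log(N+|I|)\quad\text{for all bounded intervals }I.\tag{2.1}$$

*Proof.* We may assume $\sigma\ne\nu$. The function $u$ is continuous on $\mathbb C$ and tends to $0$ at infinity. It is subharmonic off the support of $(\sigma-\nu)_+$ and superharmonic off the support of $(\sigma-\nu)_-$. The point at infinity is polar, so the maximum principle extends both assumed bounds to all of $\mathbb C$. Evaluating at infinity gives $|c_*|\le A\log N$, and hence $|u|\le2A\log N$.

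Let $F(x)=(\sigma-\nu)(-\infty,x]$, extended to the upper half-plane by the Poisson integral. Up to sign, $\pi F$ is a harmonic conjugate of $u$. Thus $|\nabla F(z)|\le C\log N/\operatorname{Im}z$. Since $F$ is $N^A$-Lipschitz and bounded by $N$ on $\mathbb R$, we also have $|F(x+iN^{-A})-F(x)|\le C\log N$. Now integrate $\nabla F$ above the endpoints of $I$ up to height $1+|I|$, and across at that height. ∎

From now on, put
$$\sigma=\theta^{-1}\mathbf 1_{\mathsf F},\qquad \nu(x)=\phi_N(x/N).$$

**Proposition 2.3.** *Under Assumptions 1–3, the bound (2.1) holds with probability at least $1-N^{-2}$.*

*Proof.* We proceed in three steps.

**Step 1.** We define a likely event. The configuration $\lambda=0$ has $\mathcal H\le CN^2$. There are at most $(3M)^N$ configurations in $[-M,M]$, and each satisfies $\mathcal H\ge\sum v(\ell_i)-CN^2\log N$. By Lemma 2.1, with probability $1-O(N^{-3})$ we therefore have
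$$\max_i|\ell_i|\le M,\qquad \sum_iV_N(\ell_i/N)\le CN\log N.\tag{2.2}$$

For $j\le i$, consider the following moves and their mirror images. Each is defined only when its result lies in $\mathbb W_N^\theta$.

* (I) Shift $\ell_j,\dots,\ell_{i-1}$ by $+1$.
* (II) Delete $\ell_i$, shift $\ell_j,\dots,\ell_{i-1}$ by $-\theta$, and insert a particle at $\ell_i+(i-j)\theta+m$. Here $m$ is a given integer with $|m|\le3NM$.

Each move $\ell\mapsto\ell'$ is injective, so $\mathbb P_N(\mathcal H(\ell')<\mathcal H(\ell)-t)\le e^{-\beta t}$. There are at most $N^C$ moves. Hence, with probability at least $1-N^{-2}$, (2.2) holds and no move lowers $\mathcal H$ by more than $C\log N$. We work on this event.

**Step 2.** Let $W=U^\sigma+v$. We claim that for every $i$ and every $y\in\mathsf H$ with $|y|\le NM$,
$$W(\ell_i)\le W(y)+C\log N+CV_N(y/N).\tag{2.3}$$
By symmetry assume $\ell_i<y$, and let $\ell_j$ be the nearest particle to the left of $y$. For $t\in[-\theta,1]$, let $E(t)$ be the energy of the $N-1$ particles obtained by deleting $\ell_i$ and shifting $\ell_j,\dots,\ell_{i-1}$ by $t$.

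All gaps remain at least $\theta$. On the left this holds because $\ell_i$ was deleted, and on the right because $y$ lies in a hole. Interactions inside the shifted block do not change. The bound on $g''$ and (2.2) thus give $|E''|\le C\log N$, and so
$$E(-\theta)-E(0)\le-\theta\big(E(1)-E(0)\big)+C\log N.$$
Move (I) changes $\mathcal H$ by $E(1)-E(0)+O(\log N)$. By Step 1, it follows that $E(-\theta)-E(0)\le C\log N$.

Move (II) can insert the new particle at a site $y'$ with $|y'-y|\le\theta+1$. It changes $\mathcal H$ by
$$E(-\theta)-E(0)+W(y')-W(\ell_i)+O(\log N).$$
Here we used that displacing $\theta$-separated charges by $O(1)$ changes their potential by $O(\sum_{m\le N}1/m)$. Step 1 now gives $W(\ell_i)\le W(y')+C\log N$. This implies (2.3), since $|v(y')-v(y)|\le C(1+V_N(y/N))$.

**Step 3.** Let $w_*=\inf\{W(y):y\in\mathsf H,\ |y|\le NM\}$. We have $|U^\sigma|\le CN\log N$ on $[-NM,NM]$, and $\mathsf H$ meets $[0,(\theta+1)N]$. Hence $w_*\le CN\log N$, and points that nearly attain the infimum satisfy $V_N(y/N)\le C\log N$.

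By (2.3), $W(\ell_i)\le w_*+C\log N$ for all $i$. This forces $V_N(\ell_i/N)\le C\log N$, so the same bound on $W$ holds throughout $\mathsf F$. For $y\ge NM$, Assumption 2 gives $W'(y)\ge-CNM/y^2$, and there is a symmetric bound on the left. Altogether,
$$W\le w_*+C\log N\ \text{ on }\mathsf F,\qquad W\ge w_*-C\ \text{ on }\mathsf H.\tag{2.4}$$

By (1.3), the excess $(\nu-\theta^{-1})_+$ has mass $O(1)$ and lies in $[-C\Lambda,C\Lambda]$. Move it uniformly onto $[C'\Lambda,(C'+1)\Lambda]$, with $C'$ large, to obtain a density $\tilde\nu\le\theta^{-1}$. This changes the potential by $O(\log N)$, and it changes the density only where $\zeta_N(\cdot/N)=0$. We have
$$U^{\sigma-\tilde\nu}=W-N\zeta_N(\cdot/N)+\mathrm{const}+O(\log N).$$
The set $\{\sigma>\tilde\nu\}$ lies in $\mathsf F$, and $\zeta_N(\cdot/N)\ge0$ there. The set $\{\sigma<\tilde\nu\}$ lies in $\mathsf H$, and $\zeta_N(\cdot/N)\le0$ there. By (2.4), Lemma 2.2 applies to $\sigma,\tilde\nu$. Replacing $\tilde\nu$ by $\nu$ changes the masses of intervals by $O(1)$. ∎

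## 3. Convergence of $X_N$

### 3.1. Proof of Theorem 1.1, parts (1) and (2)

Fix $\hat\beta$ and $p$, and let $P(x)=\int_0^xp$. For large $R$ put
$$\delta=\tfrac1{100},\qquad K=(\log R)^3,\qquad L=R^{1-\delta},\qquad r=R^{1-2\delta},\qquad \rho=R^{1-3\delta}.$$

An *$R$-gas* is specified by an integer $n$ and an exterior charge $\eta$. The latter is a compactly supported signed measure on $\mathbb R\setminus(-R,R)$, made of finitely many unit atoms and a bounded density. To a configuration $X$ of $n$ points in $(-R,R)$ we attach the right-continuous *height function* $h$ defined by
$$dh=X-p\mathbf 1_{(-R,R)}\,dx+\eta,\qquad h+P\in\mathbb Z\ \text{ on }(-R,R),\qquad h(-\infty)\in[0,1).$$
The gas is the law of $X$ with density proportional to $e^{-\hat\beta\mathcal E(X)}$, where
$$\mathcal E(X)=-\frac12\iint_{x\ne y}\log|x-y|\,dh(x)\,dh(y).$$
It is *rigid* if $\mathbb P(\|h\|_\infty>K)\le R^{-1}$. We write $\mathcal N=h+P$, and we let $x_j$ be the point where $\mathcal N$ jumps from $j-1$ to $j$. Adding an integer to $h$ only relabels the points.

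**Lemma 3.1.** *Suppose that Assumptions 1–3 hold, and fix a sufficiently small $\epsilon>0$. For all large $N$ and all $R\in[N^{\epsilon/2},N^\epsilon]$, there is a mixture $X$ of rigid $R$-gases such that*
$$|\mathbb Ee^{iX_N(f)}-\mathbb Ee^{iX(f)}|\le C(1+\|f'\|_\infty)R^{-1}\qquad\text{for all }f\in C_c^1(-R/2,R/2).$$

**Lemma 3.2.** *If $X^1,X^2$ are rigid $R$-gases and $f\in C^1$ is supported in $[-r,r]$, then*
$$|\mathbb Ee^{iX^1(f)}-\mathbb Ee^{iX^2(f)}|\le C(1+\|f'\|_1)(\log R)^{-1/2},$$
*where $C$ depends only on $\hat\beta$ and $p$.*

We also need a change of variables formula. Let
$$\mathcal L\varphi(x)=\mathrm{p.v.}\!\int\frac{\varphi(x)-\varphi(y)}{(x-y)^2}\,dy.$$
For $\varphi\in C_c^\infty$ we have $(U^{\varphi'})'=-\mathcal L\varphi$. Given a constant $A$, call a smooth function $\varphi$ *admissible* if it is supported in $\{\rho\le|x|\le R/2\}$ and $|\varphi^{(m)}|\le AK\rho^{-m}$ for $m\le3$. For large $R$, the equation
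$$P(\tau(x))=P(x)-\varphi(x)$$
defines an increasing diffeomorphism $\tau$ that is the identity off the support of $\varphi$. Put $T_\varphi=\tau^{-1}$. Then
$$T_\varphi X\ \text{ has height function }\ h\circ\tau-\varphi.\tag{3.1}$$

**Lemma 3.3.** *Fix $A$, an $R$-gas and an interval $\mathcal J$ of labels. There is a linear functional $\mathfrak a$ such that, for admissible $\varphi$ and all $X$ with $\|h\|_\infty\le AK$,*
$$-\hat\beta\mathcal E(\tau X)+\sum_{j\in\mathcal J}\log\tau'(x_j)=-\hat\beta\mathcal E(X)-\hat\beta\!\int h\mathcal L\varphi-\frac{\hat\beta}2\!\int\varphi\mathcal L\varphi+\mathfrak a(\varphi)+O(R^{-1}).$$

When $\mathcal J$ contains all labels, the left side is the unnormalized log-density at $X$ of the image of the gas under $T_\varphi$.

*Proof of Theorem 1.1(1) and (2).*

**Step 1.** Put $\|f\|=1+\|f'\|_1+\|f'\|_\infty$. Given $N\le N'\le N^2$, take $R=N^\epsilon$. Lemma 3.1 applies to both $N$ and $N'$. By Lemma 3.2, for $f$ supported in $[-r,r]$,
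$$|\mathbb Ee^{iX_N(f)}-\mathbb Ee^{iX_{N'}(f)}|\le C\|f\|(\log N)^{-1/2}.$$
Summing along $N,N^2,N^4,\dots$ extends this bound to all $N'\ge N$.

For each $f\in C_c^1$, the characteristic functions of $X_N(f)$ therefore converge locally uniformly. So the $X_N$ are tight and converge to a point process $\Pi$, at the stated rate. Taking $N=\lceil R^{1/\epsilon}\rceil$ and using both lemmas again, we find that *every* rigid $R$-gas $X$ satisfies
$$|\mathbb Ee^{iX(f)}-\mathbb Ee^{i\Pi(f)}|\le C\|f\|(\log R)^{-1/2}\qquad\text{if }\operatorname{supp}f\subset[-r,r].\tag{3.2}$$
Hence the law of $\Pi$ depends only on $\hat\beta$ and $p$.

**Step 2.** Fix a nonzero $\varphi_1\in C_c^\infty(1,2)$ and let $\varphi=\varphi_1(\cdot/\rho)$. The number $\Sigma=\int\varphi\mathcal L\varphi>0$ does not depend on $R$. For a rigid $R$-gas put $Y=\int h\mathcal L\varphi-\mathfrak a(\varphi)/\hat\beta$. Integrating Lemma 3.3 for $t\varphi$ and using (3.1), we get
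$$\mathbb E\big[e^{-t\hat\beta Y-t^2\hat\beta\Sigma/2};\ \|h\|_\infty\le2K\big]\to1\qquad\text{for every }t\in\mathbb R.$$
So $Y$ converges to a centered Gaussian variable of variance $\Sigma/\hat\beta$.

Let $f_R$ be $U^{\varphi'}$ multiplied by a smooth cutoff to $[-r,r]$ at scale $r$. Then $\|f_R\|\le C$ and $\|f_R'+\mathcal L\varphi\|_1\le C\rho/r$. It follows that $X(f_R)=Y+\mathrm{const}+o(1)$ in probability. By (3.2),
$$|\mathbb Ee^{i\Pi(f_R)}|\to e^{-\Sigma/(2\hat\beta)}.$$
The functions $f_R$ do not depend on $\hat\beta$ or $p$, so this proves (2). ∎

### 3.2. The effective gas of holes

*Proof of Lemma 3.1.* Put $S=R^{2k+6}$. Since $\epsilon$ is small, we have $S\le N^\alpha$, and each error of the form $S^CN^{-c}$ below is $O(R^{-3})$.

**Step 1.** We define the gas. We have the identity
$$\theta(\nu-\sigma)=\mathbf 1_{\mathsf H}-(1-\theta\nu).$$
Together with (1.3), it shows that on the event (2.1),
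$$\Big|X_N(I)-\int_Ip\Big|\le C\log^2N\le K/2\qquad\text{for all intervals }I\subset[-S,S].\tag{3.3}$$

Condition on the labels and positions of the holes with $|y_a|\ge\Lambda R$. We call these holes *frozen* and the others *moving*. Except on an event of probability $N^{-1}$, the conditional probability of (2.1) is at least $1-N^{-1}$. Fix such frozen data. Below, "const" may depend on these data.

There are $n\le CR^{2k+1}$ moving holes. Write $x_a=y_a/\Lambda$, and let $d_a\ge1/\Lambda$ be the distance from $x_a$ to the nearest other point of $X_N$. Let $\eta$ be the restriction of $X_N-p\,dx$ to $\{R\le|x|\le S\}$. The pair $(n,\eta)$ defines an $R$-gas. We claim that
$$\beta\mathcal H=\hat\beta\mathcal E(x)+\mathrm{const}+O\Big(R^{-3}+\sum_{a\text{ moving}}\frac1{\Lambda d_a}\Big).\tag{3.4}$$

**Step 2.** We prove (3.4). Let $g_0(x)$ be the logarithmic interaction of two unit charges, each spread uniformly on an interval of length $\theta$, with centers at distance $x$. Put $g_1=g-g_0$. Then $|g_1'(x)|\le Cx^{-3}$ for $x\ge\theta$. Only $O(\Lambda R)$ particles can move, and $v''=O(1/N)$ near them. Therefore
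$$\mathcal H=\int\big(\tfrac12U^\sigma+v\big)\,d\sigma+\sum_{i<j}g_1(\ell_i-\ell_j)+\mathrm{const}+O(\Lambda R/N).\tag{3.5}$$

Consider first the sum in (3.5). For $m=j-i$, write $\ell_i-\ell_j=D_{ij}+n_{ij}$, where $n_{ij}$ counts the moving holes between the two particles. The number $D_{ij}\ge\theta m$ is determined by the frozen data. The difference $g_1(D_{ij}+n_{ij})-g_1(D_{ij})$ is $O(n_{ij}m^{-3})$. We share it equally among these $n_{ij}$ holes.

Let $m_a=(\Lambda d_a-1)/\theta$ be the number of particles between hole $a$ and the nearest other hole. For $m\le m_a$, hole $a$ separates exactly $m$ pairs with $j-i=m$, and no other hole separates them. For $m>m_a$ it separates at most $m$ such pairs. Its total share is thus
$$\sum_{m\ge1}m\big(g_1(\theta m+1)-g_1(\theta m)\big)+O\Big(\frac1{1+m_a}\Big)=\mathrm{const}+O\Big(\frac1{\Lambda d_a}\Big).$$

Now consider the integral in (3.5). Let $\chi$ be the indicator of the moving holes. Then $\sigma_0=\sigma+\theta^{-1}\chi$ is determined by the frozen data. On the moving holes we have $v=\mathrm{const}-U^\nu$. Expanding the quadratic form gives
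$$\int\big(\tfrac12U^\sigma+v\big)\,d\sigma=\mathrm{const}+\frac1{\theta^2}\int\big(\tfrac12U^\chi+U^q\big)\chi\,dx,\qquad q=\theta(\nu-\sigma_0).$$
Here $q$ is the indicator of the frozen holes minus $1-\theta\nu$. We make four replacements in this expression.

* Discard the part of $q$ outside $[-\Lambda S,\Lambda S]$. By (2.1) and integration by parts, its potential oscillates by $O(RS^{-1}\log^2N)$ over the region available to the moving holes. The total cost is $O(nRS^{-1}\log^2N)=O(R^{-3})$. A hole that straddles $\pm\Lambda S$ is covered by the same bound.
* Replace $1-\theta\nu(y)$ by $\Lambda^{-1}p(y/\Lambda)$ on $[-\Lambda S,\Lambda S]$. By (1.3), this costs $O(S^CN^{-\alpha}\log N)$.
* Replace each hole by a unit atom at its center and drop the constant self-energies. The interaction with the background changes by $O(S^C/\Lambda)$. The interaction of hole $a$ with the other holes changes by $O(\sum_{b\ne a}|y_a-y_b|^{-2})=O(1/(\Lambda d_a))$.
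* Replace $\beta/\theta^2$ by $\hat\beta$. This costs $O(S^CN^{-\alpha}\log N)$.

Rescaling by $\Lambda$ adds only a constant, and (3.4) follows.

**Step 3.** We remove the lattice. Each $x_a$ lies in a fixed translate of $(\theta/\Lambda)\mathbb Z$. Add to each $x_a$ an independent uniform variable on $[-\theta/2\Lambda,\theta/2\Lambda]$. Let $F$ be the unnormalized density of the resulting vector: on each cube it equals $e^{-\beta\mathcal H}$, with the constant in (3.4) removed. Let $G=e^{-\hat\beta\mathcal E}$ on ordered vectors in $(-R,R)^n$, and $G=0$ elsewhere.

Put $t=\Lambda^{-1/2}$ and $d_0=tR/(n+1)$, so that $\Lambda d_0\ge N^{1/4}$. Let $\mathcal D$ be the set of ordered vectors in $(-R,R)^n$ whose coordinates are at least $d_0$ from each other and from $\pm R$. Every point of $\mathcal D$ rounds to an allowed configuration, and rounding changes $\mathcal E$ by $O(S^C/(\Lambda d_0))$. By (3.4),
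$$F=e^{O(R^{-3})}G\quad\text{on }\mathcal D.\tag{3.6}$$

Let $z$ be the vector of points that divide $(-R,R)$ into $n+1$ equal parts, and put $\Phi(x)=(1-t)x+tz$. This map sends the supports of $F$ and $G$ into $\mathcal D$. Consider two moving points, or a moving point and a frozen one, at distance $d$. In the discrete case we measure $d$ before the uniform variables are added. After $\Phi$ is applied, their distance is at least $(1-t)(d+d_0)$. The energy against the background changes by $O(tS^C)$.

For $d\ge1/\Lambda$, concavity gives
$$\log(1+d_0/d)\ge\frac{\log(1+\Lambda d_0)}{\Lambda d}.$$
Since $\Lambda d_0\to\infty$, this gain absorbs the sum in (3.4). Hence, everywhere,
$$\max(F,G)\le e^{CR^{-3}}\,G\circ\Phi.$$
The Jacobian of $\Phi$ is $(1-t)^n$. So both $\int F$ and $\int G$ are at most $e^{CR^{-3}}\int_{\mathcal D}G$. By (3.6), both normalized densities are at least $e^{-CR^{-3}}G\mathbf 1_{\mathcal D}/\int_{\mathcal D}G$. Their total variation distance is therefore $O(R^{-3})$.

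The uniform variables change the height function by $O(1)$, so (3.3) shows that the gas is rigid. They change $X_N(f)$ by $O(n\|f'\|_\infty/\Lambda)$. Averaging over the frozen data completes the proof. ∎

### 3.3. Comparison of rigid gases

*Proof of Lemma 3.3.* On $\{|x|\ge\rho\}$ we have $p\ge cx^2$ and $|p^{(m)}|\le Cp\rho^{-m}$. Hence $\psi=\tau-\mathrm{id}$ satisfies
$$|\psi^{(m)}|\le CK\rho^{-2-m}\quad(m\le3),\qquad \log\tau'=-(\varphi/p)'+O(K^2\rho^{-2}p^{-2}).\tag{3.7}$$
The charge of $\tau X$ is the image of $d(h+\varphi)$ under $\tau$. With $B(x,y)=\log\frac{\tau(x)-\tau(y)}{x-y}$, this gives the exact identity
$$\mathcal E(\tau X)=\mathcal E(X)+\int h\mathcal L\varphi+\frac12\int\varphi\mathcal L\varphi-\frac12\iint B\,d(h+\varphi)\,d(h+\varphi)+\frac12\sum_j\log\tau'(x_j).$$

Integrating by parts in both variables bounds the double integral by $CK^2\|\partial_x\partial_yB\|_1$. By (3.7), $|\partial_x\partial_yB|\le CK\rho^{-5}$ on $[-R,R]^2$. For $|y|>R$ it vanishes unless $|x|\le R/2$, and it is then at most $CK\rho^{-3}y^{-2}$. The double integral is thus $O(K^3R^2\rho^{-5})=O(R^{-1})$.

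Fix a configuration $X^\circ$ whose height is bounded by $AK$. For any interval $\mathcal I$ of labels, (3.7) gives
$$\sum_{j\in\mathcal I}\log\tau'(x_j)=-\sum_{j\in\mathcal I}(\varphi/p)'(x_j^\circ)+O\Big(K\|(\varphi/p)''\|_1+K^2\rho^{-2}\sum_{|x_j|\ge\rho}p(x_j)^{-2}\Big).$$
The error is $O(R^{-1})$. The main term is linear in $\varphi$ and does not depend on $X$. ∎

We use the Poisson kernel of $\mathcal L$ for the interval $(-L,L)$,
$$\kappa(x,y)=\frac1{\pi|x-y|}\sqrt{\frac{L^2-x^2}{y^2-L^2}},\qquad |x|<L<|y|.$$
It is a probability density in $y$. If a bounded function $u$ on $\{|y|\ge L\}$ is extended by $u(x)=\int\kappa(x,y)u(y)\,dy$, then $\mathcal Lu=0$ on $(-L,L)$; see [BGR]. We call this the *harmonic extension*. The *phase* of a configuration is
$$\Theta(X)=\int_{|y|>L}\kappa(0,y)h(y)\,dy.$$

**Lemma 3.4.** *A rigid $R$-gas can be coupled with a uniform variable on $\mathbb R/\mathbb Z$ so that, with probability at least $1-C(\log R)^{-1/2}$, this variable is within $CR^{-\delta/2}$ of $\Theta(X)$ modulo $1$.*

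*Proof.* Choose $w_0\in C_c^\infty(1-2\delta,1)$ with $0\le w_0\le1$ and $w_0=1$ on $[1-\delta,1-\delta/2]$. The function $w(x)=w_0(\log|x|/\log R)$ is admissible. Dirichlet's principle gives
$$\int w\mathcal Lw\le\pi\int_{\operatorname{Im}z>0}|\nabla w(|z|)|^2\le C/\log R.$$

For $s\in[0,1]$, let $f_\pm$ be the density of the law of $T_{\pm sw}X$ with respect to the law of $X$. The linear terms in Lemma 3.3 cancel in the product $f_+f_-$. So $f_+f_-\ge1-C/\log R$ whenever $\|h\|_\infty\le K$. Since $\mathbb Ef_\pm=1$, it follows that $\mathbb E(\sqrt{f_+}-\sqrt{f_-})^2\le C/\log R$, and then $\mathbb E|f_+-f_-|\le C(\log R)^{-1/2}$. We also have
$$(1-f_+)_+\le\big(1-\sqrt{f_+f_-}\big)_++|f_+-f_-|.$$
Hence the laws of $T_{sw}X$ and $X$ are within $C(\log R)^{-1/2}$ in total variation.

By (3.7), pushing $\kappa(0,\cdot)$ forward by $\tau$ changes it in $L^1$ by at most $C(\|\psi\|_\infty/L)^{1/2}+C\|\psi'\|_\infty\le R^{-1}$. Also $\int\kappa(0,y)w(y)\,dy=1+O(R^{-\delta/2})$. On $\{\|h\|_\infty\le K\}$, (3.1) therefore gives
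$$\Theta(T_{sw}X)=\Theta(X)-s+O(R^{-\delta/2}).$$
Take $s$ uniform and independent of $X$. Then $\Theta(X)-s$ is uniform modulo $1$. Couple $T_{sw}X$ optimally with a copy of $X$ to finish. ∎

Let $\mathcal J=\{j_-,\dots,j_+\}$, where $j_\pm=\lfloor P(\pm(L-3r))\rfloor$. A *section* of a gas, possibly relabeled, is the conditional law of $(x_j)_{j\in\mathcal J}$ given all its other points. We call a section *good* if it gives probability at most $R^{-1/4}$ to $\{\|h\|_\infty>4K\}$.

In a good section, the two innermost fixed points lie within distance $1$ of $\pm(L-3r)$. In particular, the values of $h$ on $\{|y|\ge L-2r\}$ and the phase are not random.

**Lemma 3.5.** *Let $\mu^1,\mu^2$ be good sections whose phases differ by $O(R^{-\delta/2})$. They can be coupled so that $h^1\le h^2$ on $[-r,r]$ with probability at least $1-R^{-\delta/3}$.*

*Proof.* We use the Holley–Preston theorem [Pr]: if probability densities on $\mathbb R^n$ satisfy
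$$F_1(x\vee x')F_2(x\wedge x')\ge F_1(x)F_2(x')\quad\text{for all }x,x',$$
then they can be coupled so that the first vector dominates the second in every coordinate. We will deform $\mu^1$ away from $[-r,r]$ until this condition holds.

**Step 1.** We construct the deformation. Let $u_0$ and $u_1$ be the harmonic extensions of $h^1-h^2$ and of $\mathbf 1\{L\le|y|\le L+r\}$, respectively. Then $|u_0|\le8K$ and $0\le u_1\le1$. For $L-|x|=d\in(0,5r]$,
$$u_1(x)\ge c\int_0^r\sqrt{\frac dt}\,\frac{dt}{d+t}\ge c_1,$$
where $c_1\in(0,1]$ is an absolute constant. For $|x|\le3r$ we have $\kappa(x,y)=\kappa(0,y)(1+O(r/L))$. The hypothesis on the phases and the bound $u_1(0)\le C\sqrt{r/L}$ then give $|u_0|+u_1\le CR^{-\delta/2}$ on $[-3r,3r]$.

Let $\omega$ be a smooth even probability density at scale $r$, supported in $[-r,r]$. Put
$$\bar\varphi=(u_0+A_1Ku_1)*\omega,\qquad A_1=40/c_1.$$
Then $\mathcal L\bar\varphi=0$ on $\{|x|<L-r\}$, and
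$$\bar\varphi\ge32K\quad\text{on }\{L-4r\le|x|\le L\}.\tag{3.8}$$

Use smooth cutoffs to write $\bar\varphi=\varphi_0+\varphi+\varphi_\infty$. The three parts are supported in $\{|x|\le2r\}$, $\{r\le|x|\le R/2\}$ and $\{|x|\ge R/4\}$, respectively. The function $\varphi$ is admissible, and $\|\mathcal L\varphi_0\|_1\le CKR^{-\delta/2}$. Let $T=T_\varphi$. By (3.1), $T$ does not change the height function on $[-r,r]$.

**Step 2.** We describe the image of $\mu^1$. Let
$$\mathcal B=\{|P(x_j)-j|\le(A_1+12)K\ \text{ for all }j\in\mathcal J\}.$$
Both $T_*\mu^1$ and $\mu^2$ give this product set probability at least $1-R^{-1/4}$. On $\mathcal B$ their heights are $O(K)$, because $P$ is increasing up to a bounded error.

Keep the exterior charge of the first gas, and place its fixed points at $Tx_j^1$ for $j\notin\mathcal J$. With these data, let $\tilde\mu$ be the law on ordered configurations in $\mathcal B$ with density proportional to
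$$\exp\Big(-\hat\beta\mathcal E(X)-\hat\beta\int h\,\mathcal L(\varphi+\varphi_0)\Big).$$
By Lemma 3.3 and the bound on $\mathcal L\varphi_0$, the total variation distance between $\tilde\mu$ and $T_*\mu^1$ is $O(K^2R^{-\delta/2})$. It therefore suffices to show that $\tilde\mu$ dominates $\mu^2(\cdot\mid\mathcal B)$, since moving points to the right lowers the height.

The densities of these two laws are proportional to
$$\mathbf 1_{\mathcal B}(x)\prod_{i<j}(x_j-x_i)_+^{\hat\beta}\prod_jw_m(x_j),\qquad m=1,2,$$
where $w_m$ is supported between the two innermost fixed points. The common factor is log-supermodular, because $\mathcal B$ is a product set and $t\mapsto t_+^{\hat\beta}$ is log-concave. So it is enough to check the following.

* (i) Each endpoint of the support of $w_1$ is at least the corresponding endpoint for $w_2$.
* (ii) The ratio $w_1/w_2$ is nondecreasing on the common support.

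**Step 3.** We check (i) and (ii). Complete each section to a configuration with height at most $4K$. Let $\tilde{\mathcal N}^1$ be the counting function of the first configuration after $T$ is applied. By (3.1) and (3.8),
$$\mathcal N^2-\tilde{\mathcal N}^1=h^2-h^1\circ\tau+\varphi\ge24K\quad\text{on }\{L-4r\le|y|\le L\}.\tag{3.9}$$
This proves (i).

Subtract the fixed charge of $\tilde\mu$ from the fixed charge of $\mu^2$, and let $D$ be the primitive of the difference with $D(0)=0$. On $(0,R)$ we have $D=\max(\mathcal N^2,j_+)-\max(\tilde{\mathcal N}^1,j_+)$. On $(-R,0)$ the same formula holds with $\min(\cdot,j_--1)$ in place of $\max(\cdot,j_+)$. Thus $D$ vanishes on the common support, and $D\ge0$ on $[-L,L]$ by (3.9). For $|y|\ge L-2r$ we have $D=h^2-h^1\circ\tau+\varphi$.

Let $x$ lie in the common support. Integration by parts and $\mathcal L\bar\varphi(x)=0$ give
$$\frac1{\hat\beta}\Big(\log\frac{w_1}{w_2}\Big)'(x)=\int\frac{D(y)\,dy}{(x-y)^2}+\mathcal L(\varphi+\varphi_0)(x)=\int\frac{D(y)+\varphi_\infty(y)}{(x-y)^2}\,dy.\tag{3.10}$$
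Put $d=L-|x|>2r$. By (3.9), the region $|y|\le L$ contributes at least $48Kr/d^2$ to (3.10). On $\{|y|\ge L\}$ we have $h^2=h^1-u_0$, and so
$$D+\varphi_\infty\ge(u_0*\omega-u_0)+(h^1-h^1\circ\tau).$$

The function $\mathsf k(y)=\mathbf 1\{|y|\ge L\}(x-y)^{-2}$ has total variation at most $4/d^2$ and integral at most $2/d$. Therefore
$$\Big|\int(u_0*\omega-u_0)\,\mathsf k\Big|\le8K\|\mathsf k*\omega-\mathsf k\|_1\le32Kr/d^2.$$
By (3.7), we also have
$$\Big|\int(h^1-h^1\circ\tau)\,\mathsf k\Big|\le4K\|\mathsf k-(\mathsf k\circ T)T'\|_1\le Kr/d^2.$$
So (3.10) is positive, which proves (ii). ∎

*Proof of Lemma 3.2.* Apply Lemma 3.4 to both gases with the same uniform variable, and keep only the resulting coupling of the restrictions of $h^1,h^2$ to $\{|y|\ge L\}$. With probability $1-O((\log R)^{-1/2})$, these restrictions have two properties:

* the phases differ by an integer plus $O(R^{-\delta/2})$;
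* given its own restriction, each gas has $\|h\|_\infty\le K$ with probability at least $1-R^{-1/2}$.

Fix such restrictions. The integer is at most $2K+1$ in absolute value. Add it to $h^2$, so that the phases agree up to $O(R^{-\delta/2})$. Now reveal, independently in each gas, all points with labels outside $\mathcal J$. By Markov's inequality, with probability at least $1-2R^{-1/4}$ we obtain two good sections. It suffices to compare these.

Let $\bar h^m$ be $h^m$ truncated at $\pm4K$, and let $|t|\le r$. Lemma 3.5 with the roles reversed gives
$$\mathbb E\bar h^2(t)-\mathbb E\bar h^1(t)\le8KR^{-\delta/3}.$$
In the coupling of Lemma 3.5 itself, $\mathbb E(\bar h^1(t)-\bar h^2(t))_+\le8KR^{-\delta/3}$. Hence $\mathbb E|\bar h^1(t)-\bar h^2(t)|\le24KR^{-\delta/3}$ in that coupling.

Since $X(f)=\int fp-\int f'h$, the two sections satisfy
$$|\mathbb Ee^{iX^1(f)}-\mathbb Ee^{iX^2(f)}|\le24KR^{-\delta/3}\|f'\|_1+4R^{-1/4}.$$
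Averaging over the conditioning proves the lemma. ∎

## 4. Applications

### 4.1. Identification of the limit

**Proposition 4.1.** *Consider (1.1) on a compact interval $\Delta$ that contains $0$ in its interior, with $V_N\in C^1$ and $|V_N'|\le C_0$. Suppose that there is a function $\phi_N$ on $\Delta$, with integral $1$ and $|\phi_N|\le C_0$, such that:*

* *$\phi_N\ge0$ outside $I_N$;*
* *for some $c_N$, the function $\zeta_N=U^{\phi_N}+V_N/2-c_N$ is nonnegative on $\Delta$ and vanishes on $I_N\cup\operatorname{supp}\phi_N$;*
* *$|\Lambda\phi_N(\Lambda t/N)-p(t)|\le C_0N^{-\alpha}$ for $|t|\le N^\alpha$.*

*Then $\sum_i\delta_{Nx_i/\Lambda}$ converges in distribution to $\Pi_{\hat\beta,p}$.*

*Proof.* The argument of Section 3.1 used the model only through Lemma 3.1, so we verify the conclusion of that lemma.

Use the map $\Phi$ of Section 3.2 on $\Delta$, with $t=N^{-5}$. It lowers the density by a factor of at most $e^{CN^2t}$. So with probability $1-O(N^{-3})$, the points are at least $cN^{-6}$ from each other and from $\partial\Delta$. Spread each point uniformly over an interval of radius $N^{-8}$ to obtain a measure $\sigma$, and let $W=U^\sigma+NV_N/2$.

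Given the other points, $x_i$ has density $e^{-\hat\beta W_i}/Z_i$, where $W_i(x)=NV_N(x)/2-\sum_{j\ne i}\log|x-x_j|$. With probability $1-O(N^{-3})$, this density is at least $N^{-4}$ at $x_i$, for every $i$. Jensen's inequality on an interval of radius $N^{-8}$ gives $Z_i\ge cN^{-8}e^{-\hat\beta\min_\Delta W}$. By the separation of the points, $W\le W_i(x_i)+C\log N$ on the interval around $x_i$. Consequently,
$$W\le\min_\Delta W+C\log N\quad\text{on }\operatorname{supp}\sigma.$$

The negative part of $N\phi_N$ has mass $O(1)$. Cancel it against nearby positive mass, as in Step 3 of Proposition 2.3, and apply Lemma 2.2. This gives (2.1) for $\nu=N\phi_N$, and hence (3.3).

Now condition on the rescaled points outside $(-R,R)$. The first two replacements in Step 2 of Section 3.2 show that the remaining points have density proportional to $\exp(-\hat\beta\mathcal E+O(R^{-3}))$. The conclusion of Lemma 3.1 follows. ∎

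*Proof of Theorem 1.1(3).* Take $\hat\beta=2$ and $V_N(x)=x^4/4-(1-sN^{-2/3})x^2$ in (1.1). The one-cut solution of the variational equation is
$$\phi_N(x)=\frac{x^2+\gamma_N}{2\pi}\sqrt{(b_N^2-x^2)_+},\qquad b_N=2+O(N^{-2/3}),\qquad \gamma_N=sN^{-2/3}+O(N^{-4/3}).$$
Proposition 4.1 applies on $\Delta=[-3,3]$ with $p(t)=(t^2+s)/\pi$. The same gas on $\mathbb R$ lies in $\Delta$ with probability tending to $1$, and by [BI] its local limit is a rescaled Painlevé II process. An affine change of variable produces every quadratic profile with positive leading coefficient. ∎

### 4.2. Gaussian weights

Fix $\beta,\theta>0$ and any $Q$ as in Assumption 1. Let
$$V_N(x)=a_Nx^2,\qquad a_N=\frac{\pi^2}{2\theta^2}\big(1-2sN^{-2/3}\big).$$
For $\theta=1$, $\beta=2$ and $Q(x)=x^2$, this is the model of [DK], up to a shift of the lattice. The semicircle density $\phi_N(x)=\frac{a_N}\pi\sqrt{(2/a_N-x^2)_+}$ satisfies Assumption 3 with $\alpha=1/10$ and
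$$p(t)=\frac{\pi^2}{8\theta^2}t^2+s.$$
By Theorem 1.1, the holes divided by $N^{2/3}$ converge to $\Pi_{\beta/\theta^2,p}$. In particular, the Painlevé II process appears along the whole curve $\beta=2\theta^2$.

### 4.3. Discrete Cauchy ensembles

*Proof of Theorem 1.2.* Let $\phi^{\mathrm C}(x)=\frac1{\pi(1+x^2)}$. It satisfies $U^{\phi^{\mathrm C}}+V/2=0$ on $\mathbb R$.

**Step 1.** We prove (1). Put $b=\theta/\pi=\sqrt{1+a^2}$. In the upper half-plane, with $\sqrt{z^2-a^2}\sim z$ at infinity, define
$$G(z)=-\frac ib\cdot\frac{1+z^2-b-z\sqrt{z^2-a^2}}{1+z^2}.$$
The numerator vanishes at $z=i$, so $G$ is holomorphic. It is continuous up to $\mathbb R$, and $G(z)=O(z^{-2})$ at infinity. On $\mathbb R$ we have $-\pi^{-1}\operatorname{Im}G=\phi^\theta-\phi^{\mathrm C}=:\varpi$. Hence $G(z)=\int\frac{\varpi(y)}{z-y}\,dy$ and $\int\varpi=0$. Clearly $0<\phi^\theta\le\theta^{-1}$, so $\phi^\theta$ is a probability density that obeys the constraint.

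The function $\zeta=U^{\phi^\theta}+V/2=U^\varpi$ vanishes at infinity, and
$$\zeta'(x)=-\operatorname{Re}G(x)=\frac{x\sqrt{(a^2-x^2)_+}}{b(1+x^2)}.$$
So $\zeta=0$ for $|x|\ge a$, and $\zeta\le0$ on $[-a,a]$, where $\phi^\theta=\theta^{-1}$. By [DZ, Theorem 1.1(4)], a constrained density of finite energy is the equilibrium density if $U^\phi+V/2$ is at most a constant on its support and at least that constant where it is unsaturated. This identifies $\phi^\theta$.

Expanding the energy around $\phi^{\mathrm C}$ gives $F_V^\theta-F_V^\pi=\int\zeta\varpi$. As $a\to0$,
$$\int_{-a}^a\zeta\varpi\sim\frac1{3\pi}\int_{-a}^a(a^2-x^2)^{3/2}\Big(\frac{a^2}2-x^2\Big)dx=\frac{a^6}{24}\sim\frac13\Big(\frac\theta\pi-1\Big)^3.$$

**Step 2.** We prove (2). Assumption 1 holds with $\theta_\infty=\pi$ and $\beta_\infty=2\pi$, and Assumption 2 holds with $\xi=0$. Take $\phi_N=\phi^{\mathrm C}$, so that $\zeta_N\equiv0$. Then
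$$N^{2/3}\big(1-\theta\phi^{\mathrm C}(N^{-1/3}t)\big)=\frac{t^2+s}{1+N^{-2/3}t^2}.$$
Thus Assumption 3 holds with $p(t)=t^2+s$ and $\alpha=1/10$. Theorem 1.1 applies with $\hat\beta=2/\pi$. ∎

## References

[Ag] A. Aggarwal, Universality for lozenge tiling local statistics, *Ann. of Math.* 198 (2023).

[Am] Y. Ameur, A localization theorem for the planar Coulomb gas in an external field, *Electron. J. Probab.* 26 (2021).

[AB] V. Andrievskii and H.-P. Blatt, *Discrepancy of Signed Measures and Polynomial Approximation*, Springer, 2002.

[BLS] F. Bekerman, T. Leblé and S. Serfaty, CLT for fluctuations of β-ensembles with general potential, *Electron. J. Probab.* 23 (2018).

[BI] P. Bleher and A. Its, Double scaling limit in the random matrix model: the Riemann–Hilbert approach, *Comm. Pure Appl. Math.* 56 (2003).

[BGR] R. Blumenthal, R. Getoor and D. Ray, On the distribution of first hits for the symmetric stable processes, *Trans. Amer. Math. Soc.* 99 (1961).

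[BGG] A. Borodin, V. Gorin and A. Guionnet, Gaussian asymptotics of discrete β-ensembles, *Publ. Math. IHÉS* 125 (2017).

[BoGG] G. Borot, V. Gorin and A. Guionnet, Macroscopic asymptotics in discrete beta-ensembles and random tilings, arXiv:2601.16377.

[BEY] P. Bourgade, L. Erdős and H.-T. Yau, Universality of general β-ensembles, *Duke Math. J.* 163 (2014).

[BEYY] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Fixed energy universality for generalized Wigner matrices, *Comm. Pure Appl. Math.* 69 (2016).

[CK] T. Claeys and A. Kuijlaars, Universality of the double scaling limit in random matrix models, *Comm. Pure Appl. Math.* 59 (2006).

[DZ] E. Dimitrov and H. Zhang, A global large deviation principle for discrete β-ensembles, arXiv preprint, March 2022.

[DK] M. Douglas and V. Kazakov, Large N phase transition in continuum QCD₂, *Phys. Lett. B* 319 (1993).

[DS] P. Dragnev and E. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, *J. Anal. Math.* 72 (1997).

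[DH] M. Duits and D. Holcomb, A double scaling limit for the d-PII equation with boundary conditions, arXiv:2304.02918.

[GH] A. Guionnet and J. Huang, Rigidity and edge universality of discrete β-ensembles, *Comm. Pure Appl. Math.* 72 (2019).

[Ha] F. D. M. Haldane, "Fractional statistics" in arbitrary dimensions: a generalization of the Pauli principle, *Phys. Rev. Lett.* 67 (1991).

[Hu] J. Hubbard, Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts, *Phys. Rev. B* 17 (1978).

[Jo] K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, *Duke Math. J.* 91 (1998).

[Li] K. Liechty, Nonintersecting Brownian motions on the half-line and discrete Gaussian orthogonal polynomials, *J. Stat. Phys.* 147 (2012).

[LW] K. Liechty and D. Wang, Nonintersecting Brownian motions on the unit circle, *Ann. Probab.* 44 (2016).

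[Pf] C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Comm. Math. Phys.* 79 (1981).

[Pr] C. Preston, A generalization of the FKG inequalities, *Comm. Math. Phys.* 36 (1974).

[Ri] V. Riabov, Loop equations characterize the Hua–Pickrell, Sine and Airy processes for all β > 0, arXiv:2612.46321.

[Th] E. Thoma, A maximum principle for the Coulomb gas: microscopic density bounds, confinement estimates, and high temperature limits, arXiv:2501.02733.
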